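\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\def\rd{\,{\mathrm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ord}{\operatorname{ord}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[It\^o integration under nonsmooth analytic noise]{On the minimal error of It\^o integration under nonsmooth analytic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We approximate the It\^o integral of a process $X$, $\varrho$-H\"older in the $r$th mean, from $n$ values of $X$ and $W$ known with precisions $\delta_1$ and $\delta_2$. The observed Wiener process is $W(t)+\delta_2p(t,W(t))$, where $p$ is unknown.

Let $p$ be only $C^1$, with derivatives of polynomial growth, and let $\sup|X|$ have a bounded moment of order above $r$. For $\varrho\ne1/2$ we prove that the minimal error is $\Theta(n^{-\varrho}+\delta_1+\delta_2)$. For $\varrho<1/2$ this order is attained by a new nonlinear quadrature, whereas the error of the equidistant Riemann-Maruyama quadrature never falls below $c\delta_2^{2\varrho}$.

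For $p$ that is $\alpha$-H\"older in time and $\beta$-H\"older in space we prove an explicit lower bound for all parameters. We attain it up to an arbitrarily small loss in the exponent, except when $\beta/2<\alpha<1/4$, $1/2<\varrho<1-\beta/2$ and $\delta_2n^{3/4-\alpha}>1$ hold together. In four ranges of the parameters we attain it up to a constant.
\newline\newline
\textbf{Key words:} It\^o integral, analytic noise model, minimal error, multilevel quadrature, ranks
\newline\newline
\textbf{Mathematics Subject Classification:} 68Q25, 65C30.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the smallest error with which the integral
\[
\mathcal I(X,W)=\int_0^1X(t)\rd W(t)
\]
can be computed from $n$ inexact values of the integrand $X$ and of the Wiener process $W$. The integrand is $\varrho$-H\"older continuous in the $r$th mean. We use the framework of Information-Based Complexity \cite{Pla,TWW}. For exact information see, for example, \cite{HD,WW}, and for SDEs with inexact coefficients see \cite{MP}.

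Ka\l u\.za, Morkisz and Przyby\l owicz \cite{KMP} introduced the analytic noise model, in which $X$ is known with precision $\delta_1$ and $W(t)$ is replaced by $W(t)+\delta_2p(t,W(t))$. They considered disturbing functions $p$ of class $C^{1,2}$, of class $C^1$, and H\"older continuous with exponents $\alpha$ in time and $\beta$ in space. In these three cases they bounded the error of the Riemann-Maruyama quadrature by a multiple of $n^{-\varrho}+\delta_1$ plus, respectively,
\[
\delta_2,\qquad \delta_2n^{1/2},\qquad \delta_2n^{1-\min\{\alpha,\beta/2\}}.
\]
Their main theorem gives the order of the minimal error for $C^{1,2}$ noise when $\delta_2\in\{0,\delta_1\}$. They left sharp bounds in the other two classes open, and the H\"older question was raised again for SDEs in \cite{BKMPS}. Recently Morkisz, Przyby\l owicz and Wi\k{a}cek \cite{MPW} proved, for SDEs with $C^{1,2}$ noise, a lower bound linear in the precision of $W$. Their argument also removes the restriction on $\delta_2$ in \cite{KMP}.

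We treat the two nonsmooth classes. For $C^1$ noise and $\varrho\neq1/2$, under the moment assumption of the main theorem of \cite{KMP}, the minimal error is $\Theta(n^{-\varrho}+\delta_1+\delta_2)$ (Theorem \ref{thm:C1}). Thus the second derivative of $p$ is not needed. For $\varrho=1/2$ we lose an arbitrarily small power of $n$ in the first term.

For H\"older noise we prove the lower bound given by \eqref{rate}. Outside the region \eqref{exc} it is sharp up to an arbitrarily small loss in the exponent, and in four ranges it is sharp up to a constant (Theorem \ref{thm:H}). For $1/2<\varrho<1-\beta/2$ it contains a product of powers of $n$ and $\delta_2$. In general these rates cannot be reached by tuning the step of the Riemann-Maruyama quadrature (Proposition \ref{prop:RM}).

The reason is that a rough $p$ gives the observed path a large drift, which may be correlated with $X$. However, $p$ seldom changes the sign of an increment. Absolute increments therefore estimate $\partial_yp$ almost linearly. Multiplying them by the sign of an earlier increment differentiates once more, in conditional mean. This yields an estimate of the drift, which we subtract. On the finest scales we use only the ranks of the observations.

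Several tools are borrowed. The dyadic martingale estimates follow the idea of stochastic sewing \cite{Le}, with delayed conditioning as in \cite{MaPe}. Estimation of volatility by absolute increments, and cancellation of bias by combining several lags, come from high-frequency statistics \cite{BNS,Zh}. For changes of variables on the orthant in convexity inequalities see \cite{CFM}, and in the Brascamp-Lieb inequality see \cite{Kl}. The lower bounds use the two-point method \cite{Ts,MPW} and symmetrization as in \cite{JMY}.

Section 2 fixes the model. Section 3 defines the quadrature and bounds its error. Lower bounds and the optimality results are in Section 4.

\section{Preliminaries}
We recall the model of \cite{KMP}, on the interval $[0,1]$. Brownian scaling reduces any other interval to this one and changes $L,\delta_1,\delta_2$ by constant factors.

Let $W$ be a Wiener process with respect to a filtration $\{\Sigma_t\}$ that satisfies the usual conditions. Let $\varrho\in(0,1]$, $2\le r\le q<\infty$ and $L>0$. The class $F^{\varrho,r,q}_L$ consists of the progressively measurable $X$ with
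\[
\Bigl\|\sup_t|X(t)|\Bigr\|_q\le L,\qquad \|X(t)-X(u)\|_r\le L|t-u|^\varrho .
\]
For $s\ge0$ and $\alpha,\beta\in(0,1]$ we use four classes of functions $p:[0,1]\times\mathbb R\to\mathbb R$:
\begin{align*}
\mathcal K^1&:\ p\text{ is Borel and }|p(t,y)|\le1+|y|,\\
\mathcal K^2_s&:\ p\in C^{1,2}\text{ and }|\partial_tp|,|\partial_yp|,|\partial_y^2p|\le1+|y|^s,\\
\bar{\mathcal K}^2_s&:\ p\in C^1\text{ and }|\partial_tp|,|\partial_yp|\le1+|y|^s,\\
\mathcal K^3_{\alpha,\beta}&:\ |p(t,x)-p(u,y)|\le|t-u|^\alpha+|x-y|^\beta .
\end{align*}
Here $|y|^0:=0$. For $\delta_1,\delta_2\in[0,1/2]$ the observed processes are
\[
\tilde X(t)=X(t)+\delta_1p_X(t,X(t)),\qquad \tilde W(t)=W(t)+\delta_2p(t,W(t)),
\]
with $p_X\in\mathcal K^1$. The symbols $\mathcal W_s$, $\bar{\mathcal W}_s$, $\mathcal W_{\alpha,\beta}$ mean that $p$ ranges over $\mathcal K^2_s$, $\bar{\mathcal K}^2_s$, $\mathcal K^3_{\alpha,\beta}$, respectively.

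An algorithm $\mathcal A$ is a Borel function of values of $\tilde X$ and $\tilde W$ at nodes fixed in advance. The $n$th minimal error is
\[
e_n(\mathcal W,\delta_1,\delta_2)=\inf_{\mathcal A}\ \sup_{X\in F^{\varrho,r,q}_L}\ \sup_{p_X,\,p}\|\mathcal I(X,W)-\mathcal A(\tilde X,\tilde W)\|_r ,
\]
where $\mathcal A$ uses at most $n$ values.

The rate for H\"older noise is
\begin{equation}\label{rate}
E=n^{-\varrho}+\delta_1+\Lambda(\delta_2)+\Pi_n(\delta_2).
\end{equation}
The term $\Lambda$ comes from roughness in time, and $\Pi_n$ from roughness in space:
\begin{align*}
\Lambda(\delta)&=\begin{cases}\delta,&\varrho+\alpha>1,\\ \delta\log_2(1/\delta),&\varrho+\alpha=1,\\ \delta^{\varrho/(1-\alpha)},&\varrho+\alpha<1,\end{cases}\\
\Pi_n(\delta)&=\begin{cases}\delta^{2\varrho/(1-\beta)},&\varrho\le1/2,\ \beta<1,\\ \delta^{\vartheta}n^{-(1-\vartheta)/2},&1/2<\varrho<1-\beta/2,\\ 0,&\text{otherwise},\end{cases}
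\end{align*}
where $\vartheta=(2\varrho-1)/(1-\beta)$ and $\Lambda(0)=0$. We call the parameters \emph{exceptional} if
\begin{equation}\label{exc}
\beta/2<\alpha<1/4,\qquad 1/2<\varrho<1-\beta/2\qquad\text{and}\qquad \delta_2n^{3/4-\alpha}>1 .
\end{equation}

Positive constants $c,C$, and those hidden in $\mathcal O$ and $\Theta$, may change from line to line. They depend on the parameters of the classes and on fixed auxiliary exponents, but not on $n,\delta_1,\delta_2$ or on step sizes. A dyadic number is one of the numbers $\tau_l=2^{-l}$, $l\ge0$. We write $\phi_t$ for the $N(0,t)$ density, $P_tf=\phi_t*f$, and $Y(I)=Y(u')-Y(u)$ for $I=(u,u']$.

\section{A multilevel quadrature for noisy information}
Fix $J\ge0$ and a dyadic $\Delta\le\tau_J$. Multiples of $\Delta$ are called grid points. Let $I_{l,k}=(k\tau_l,(k+1)\tau_l]$ for $0\le k<2^l$. Define delayed step processes by $X^{-1}=0$ and $X^l=\tilde X((k-1)^+\tau_l)$ on $I_{l,k}$. Let $\xi_{l,k}$ be the value of $X^l-X^{l-1}$ on $I_{l,k}$, so that $\xi_{l,0}=0$ for $l\ge1$. The quadrature is
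\begin{equation}\label{ML}
\mathcal A^{ML}(\tilde X,\tilde W)=\sum_{l=0}^J\sum_k\xi_{l,k}\,\Psi_l(I_{l,k},\tilde W),
\end{equation}
where $\Psi_l(I,\cdot)$ is one of the following three estimates of $W(I)$. Below $\tau=\tau_l$.

\smallskip\noindent\emph{The plain increment} is $\Psi_l(I,Y)=Y(I)$. It is always used on level $0$.

\smallskip\noindent\emph{The corrected increment.} Fix $m\in\mathbb N$ and put $N=2m$. For $a\in\mathbb R^N$ let
\[
\mu_a(\mathrm du)=\sum_{i=1}^Na_i\frac{\mathbf 1_{(0,i)}(u)}{\sqrt{2\pi(i-u)}}\rd u .
\]
Choose $a,b\in\mathbb R^N$ such that, for $k=0,\dots,m-1$,
\begin{equation}\label{weights}
\begin{gathered}
\sum_ia_ii^{-k-1/2}=\sum_ib_ii^{-k-1/2}=0,\\
\int u^k\mu_a(\mathrm du)=(2N)^k,\qquad \int u^k\mu_b(\mathrm du)=\frac1{k+1}.
\end{gathered}
\end{equation}
The $k$th moment of $\mu_a$ is a positive multiple of $\sum_ia_ii^{k+1/2}$, so these are two nonsingular Vandermonde systems.

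Let $\lambda=\Delta^{1/2+1/(4m)}$. Put $\chi(z)=|z|$ for $|z|\ge\lambda$ and $\chi(z)=(z^2+\lambda^2)/(2\lambda)$ otherwise, and set
\[
S_t=\Delta^{-1/2}\sum_{j=1}^Nb_j\,\chi\bigl(Y(t+j\Delta)-Y(t)\bigr)-1 .
\]
The correction has a strength $M\in[1,\tau/\Delta]$. If $M<8N$, we use the plain increment. Otherwise we round $M$ down to a power of two and put
\[
\theta=\tau/M,\qquad \mathcal V=\{\tau-2N\theta+k\Delta:\ 0\le k<\tau/\Delta\}\subset[\tau/2,2\tau].
\]
For $I=(\sigma+\tau,\sigma+2\tau]$ with $\sigma\ge0$ we define $\Psi_l(I,Y)=Y(I)-\Gamma$, where
\begin{equation}\label{Gamma}
\Gamma=\frac{\Delta}{2\sqrt\theta}\sum_{i=1}^Na_i\,\chi'\bigl(Y(\sigma+i\theta)-Y(\sigma)\bigr)\sum_{v\in\mathcal V}S_{\sigma+i\theta+v}.
\end{equation}
Only grid points of $[\sigma,\sigma+2\tau]$ occur here.

\smallskip\noindent\emph{The rank increment.} Let $K=\tau/\Delta$ and let $R=(R_0,\dots,R_K)$ be a standard Gaussian random walk with $R_0=0$. Denote by $\ord(y)$ the permutation that sorts a vector $y$, with ties broken by index. Define $\psi_K$ on permutations by $\psi_K(\ord(R))=\E[R_K\,|\,\ord(R)]$. For $I=(u,u+\tau]$ we put
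\[
\Psi_l(I,Y)=\sqrt\Delta\;\psi_K\bigl(\ord(Y(u),Y(u+\Delta),\dots,Y(u+\tau))\bigr).
\]

In all cases \eqref{ML} uses at most $3/\Delta$ values. This section is devoted to the following upper bounds.

\begin{theorem}\label{thm:up}
Let $\varepsilon\in(0,1/2)$.
\begin{itemize}
\item[(i)] If the parameters are not exceptional, then $e_n(\mathcal W_{\alpha,\beta},\delta_1,\delta_2)\le C_\varepsilon E^{1-\varepsilon}$. The bound improves to $CE$ if, in addition, one of the following holds:
\begin{itemize}
\item[(a)] $\alpha\le\beta/2$;
\item[(b)] $\varrho>1-\beta/2$;
\item[(c)] $\max\{1/2,1-\alpha\}<\varrho<1-\beta/2$;
\item[(d)] $\beta=1$ and $1-\alpha<\varrho<1/2$.
\end{itemize}
\item[(ii)] Let $q>r$ and $s\ge0$. If $\varrho\ne1/2$, then $e_n(\bar{\mathcal W}_s,\delta_1,\delta_2)\le C(n^{-\varrho}+\delta_1+\delta_2)$. If $\varrho=1/2$, the bound is $C_\varepsilon(n^{-1/2+\varepsilon}+\delta_1+\delta_2)$.
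\end{itemize}
\end{theorem}

\subsection{Decomposition of the error}
We shall always have $\delta_1\le\tau_J^\varrho$. The coefficient $\xi_{l,k}$ is measurable with respect to $\mathcal G_k=\Sigma_{(k-1)^+\tau_l}$, and
\begin{equation}\label{coef}
\|\xi_{l,k}\|_r\le C\tau_l^\varrho,\qquad\|\xi_{l,k}\|_q\le C.
\end{equation}
Moreover $\sum_{l,k}\xi_{l,k}W(I_{l,k})=\int_0^1X^J\rd W$ and $\|X^J(t)-X(t)\|_r\le C\tau_J^\varrho$. By the Burkholder inequality,
\begin{equation}\label{dec}
\|\mathcal I(X,W)-\mathcal A^{ML}(\tilde X,Y)\|_r\le C\tau_J^\varrho+\Bigl\|\sum_{l\le J}\mathcal E_l(Y)\Bigr\|_r,
\end{equation}
where $\mathcal E_l(Y)=\sum_k\xi_{l,k}(\Psi_l(I_{l,k},Y)-W(I_{l,k}))$.

Let $\tau=\tau_l$ and let $U_k$ be $\Sigma_{(k+1)\tau}$-measurable. Suppose that $|\E[U_k|\mathcal G_k]|\le B_1$ and $\E[|U_k|^j|\mathcal G_k]\le B_j^j$ for $j\in\{2,r\}$, with deterministic $B_j$. Then
\begin{equation}\label{sum}
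\Bigl\|\sum_k\xi_{l,k}U_k\Bigr\|_r\le C\tau^\varrho\bigl(B_1\tau^{-1}+B_2\tau^{-1/2}+B_r\tau^{-1/r}\bigr).
\end{equation}
Indeed, the conditional means give the first term. The centered terms $d_k$ with $k$ of a fixed parity are martingale differences, and we apply the Burkholder-Rosenthal inequality \cite{Bu}
\[
\Bigl\|\sum d_k\Bigr\|_r\le C\Bigl\|\sum\E[d_k^2|\mathcal G_k]\Bigr\|_{r/2}^{1/2}+C\Bigl(\sum\|d_k\|_r^r\Bigr)^{1/r}.
\]

Until the last step of the proof we take
\[
Y(t)=g_t(W(t)),\qquad g_t(x)=x+\delta p(t,x),\qquad p\in\mathcal K^3_{\alpha,\beta},
\]
and put $\gamma=\min\{\alpha,\beta/2\}$. For the plain increment all $B_j$ can be taken equal to $C\delta\tau^\gamma$, so
\begin{equation}\label{plain}
\|\mathcal E_l(Y)\|_r\le C\delta\tau^{\varrho+\gamma-1}.
\end{equation}

\subsection{The corrected increment}
In this subsection we assume
\begin{equation}\label{cond}
\delta\Delta^\alpha\le\Delta^{3/4},\qquad 2\delta\lambda^\beta\le\lambda .
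\end{equation}
Then $\delta\Delta^\alpha\le\lambda\le\sqrt\Delta$, and $\delta|z|^\beta\le\max\{|z|,\lambda\}/2$ for all $z$.

Let $\mathcal D_uf(x)=\E[\sgn(W(u))f(x+W(u))]$. Decomposition at the first passage time of $W$ to $z\neq0$ gives
\[
\sgn(z)\phi_u(z)=\int_0^u\frac zt\,\phi_t(z)\,\phi_{u-t}(0)\rd t .
\]
Since $\partial_xP_tf(x)=\int f(x+z)(z/t)\phi_t(z)\rd z$, this means that
\[
\mathcal D_u=\int_0^u(2\pi(u-t))^{-1/2}\,\partial_xP_t\rd t .
\]
Hence $\|P_v\mathcal D_uf\|_\infty\le C\sqrt{u/v}\,\|f\|_\infty$, and
\begin{equation}\label{ops}
\begin{aligned}
D_a&:=\theta^{-1/2}\sum_ia_i\mathcal D_{i\theta}=\int\partial_xP_{\theta u}\,\mu_a(\mathrm du),\\
D_b&:=\Delta^{-1/2}\sum_jb_j\mathcal D_{j\Delta}=\int\partial_xP_{\Delta u}\,\mu_b(\mathrm du).
\end{aligned}
\end{equation}
Note that $(\lambda^2/\Delta)^m=\sqrt\Delta$. The first line of \eqref{weights} and the Taylor expansion of the exponential therefore give
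\begin{equation}\label{flat}
\Bigl|\sum_jb_j\phi_{j\Delta}(z)\Bigr|\le C,\qquad\Bigl|\sum_ia_i\phi_{i\theta}(z)\Bigr|\le C\sqrt{\Delta/\theta}
\end{equation}
for $|z|\le(2N+2)\lambda$.

\begin{lemma}\label{lem:block}
Let $t$ be a grid point, $w\ge\Delta$, and let $V$ be a set of consecutive grid points in $[w/2,2w]$ with $t+\max V+N\Delta\le1$. Let $f=p(t',\cdot)$, where $|t'-t|\le w$, and put $H=\delta\Delta\sum_{v\in V}P_vD_bf$. Then $\|H\|_\infty\le C\delta w^{(1+\beta)/2}$ and
\[
\Bigl|\E\Bigl[\Delta\sum_{v\in V}S_{t+v}\Bigm|\Sigma_t\Bigr]-H(W(t))\Bigr|\le C\bigl(\delta w^{\alpha+1/2}+w\sqrt\Delta\bigr).
\]
\end{lemma}
\begin{proof}
We have $\#V\le Cw/\Delta$. The bound on $H$ follows from \eqref{ops} and $\|\partial_xP_vf\|_\infty\le Cv^{(\beta-1)/2}$. Put
\[
\Phi_{u,u'}(x,x')=\chi\bigl(g_{u'}(x')-g_u(x)\bigr)-\sgn(x'-x)\bigl(g_{u'}(x')-g_u(x)\bigr).
\]
For $u=t+v$ and $u'=u+j\Delta$ we split $\chi(Y(u')-Y(u))$ into
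\[
\sgn\bigl(W(u')-W(u)\bigr)\bigl(Y(u')-Y(u)\bigr)+\Phi_{u,u'}(W(u),W(u')).
\]
Given $W(t)=y$, the first summand has mean $\sqrt{2j\Delta/\pi}+\delta P_v\mathcal D_{j\Delta}p(u',\cdot)(y)$. Since $\sum_jb_j\sqrt{2j/\pi}=\mu_b(\mathbb R)=1$, the constants cancel the term $-1$ in $S_u$. Replacing every $p(u',\cdot)$ by $f$ produces $H(y)$, with a total error of at most $Cw\cdot\delta w^{\alpha}w^{-1/2}$.

It remains to bound $\sqrt\Delta\sum_{v,j}b_j\langle\Phi_{u,u'}\rangle_{v,j}$, where
\[
\langle\Phi\rangle_{v,j}=\iint\Phi(x,x')\,\phi_v(x-y)\,\phi_{j\Delta}(x'-x)\rd x\rd x' .
\]
By \eqref{cond}, whenever $|u-u'|\le N\Delta$ the function $\Phi_{u,u'}$ vanishes outside the strip $|x-x'|\le(2N+2)\lambda$ and is bounded by $C\lambda$. We write $\Phi_{u,u'}=\Phi_{u,u}+\frac12(Q^1+Q^2+Q^3)$ with
\begin{gather*}
Q^1=\Phi_{u',u'}-\Phi_{u,u},\qquad Q^2=\Phi_{u,u'}-\Phi_{u',u},\\
Q^3=\Phi_{u,u'}+\Phi_{u',u}-\Phi_{u,u}-\Phi_{u',u'} .
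\end{gather*}

The function $\Phi_{u,u}$ does not depend on $j$. By \eqref{flat}, $|\sum_jb_j\langle\Phi_{u,u}\rangle_{v,j}|\le C\lambda^2\le C\Delta$. Its contribution is at most $Cw\sqrt\Delta$.

The term $Q^1$ is an increment of $u\mapsto\Phi_{u,u}-\Phi_{t,t}$, and the latter function is bounded by $C\delta w^\alpha$. We sum by parts in $v$, with $j$ fixed. There are at most $2j$ boundary terms, and $\|\phi_{v+j\Delta}-\phi_v\|_{L^1}\le C\Delta/w$. Hence $|\sum_v\langle Q^1\rangle_{v,j}|\le C\delta w^\alpha$, and the contribution is at most $C\delta w^\alpha\sqrt\Delta$.

As $\chi$ is even, $\Phi_{u',u}(x,x')=\Phi_{u,u'}(x',x)$, so $Q^2$ is antisymmetric. In $\langle Q^2\rangle_{v,j}$ we may thus replace $\phi_v(x-y)$ by $\frac12(\phi_v(x-y)-\phi_v(x'-y))$. Since $|Q^2|\le C\delta\Delta^\alpha$, we get $|\langle Q^2\rangle_{v,j}|\le C\delta\Delta^\alpha\sqrt{\Delta/w}$. The contribution is at most $C\delta\Delta^\alpha\sqrt w$.

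In $Q^3$ the terms with $\sgn$ cancel. What is left is a mixed second difference of $\chi$ with steps of size at most $\delta(N\Delta)^\alpha$. As $\chi'$ is $\lambda^{-1}$-Lipschitz, \eqref{cond} gives $|Q^3|\le C\Delta^{3/2}/\lambda$. Integration over the strip gives $|\langle Q^3\rangle_{v,j}|\le C\Delta$, and the contribution is at most $Cw\sqrt\Delta$.
\end{proof}

\begin{lemma}\label{lem:corr}
Under \eqref{cond}, the corrected increment of strength $M\in[1,\tau/\Delta]$ satisfies
\[
\|\mathcal E_l(Y)\|_r\le C\tau^\varrho\Bigl(M\delta\bigl(\tau^{\alpha-1}+\tau^{(\beta-1)/2}\bigr)+(M-1)\sqrt{\Delta/\tau}+M^{-m}\delta\tau^{\beta/2-1}\Bigr).
\]
\end{lemma}
\begin{proof}
For $M<8N$ this follows from \eqref{plain}. Otherwise let $U=Y(I)-W(I)-\Gamma$. By \eqref{sum} it suffices to show that
\begin{align}
|\E[U|\Sigma_\sigma]|&\le CM\bigl(\delta\tau^\alpha+\sqrt{\tau\Delta}\bigr)+CM^{-m}\delta\tau^{\beta/2},\label{bias}\\
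\E[|U|^r|\Sigma_\sigma]^{1/r}&\le C\sqrt M\bigl(\delta\tau^\gamma+\sqrt\Delta\bigr).\label{var}
\end{align}

Put $x=W(\sigma)$, $f=p(\sigma,\cdot)$ and $H=\delta\Delta\sum_{v\in\mathcal V}P_vD_bf$. We apply Lemma \ref{lem:block} with $t=\sigma+i\theta$, $t'=\sigma$ and $w=\tau$. It gives $\|H\|_\infty\le C\tau$, because $\delta\tau^{\beta/2}\le\sqrt\tau$. It also shows that, up to an error $C\sqrt M(\delta\tau^\alpha+\sqrt{\tau\Delta})$, the mean $\E[\Gamma|\Sigma_\sigma]$ equals
\[
\frac1{2\sqrt\theta}\sum_ia_i\int\chi'\bigl(g_{\sigma+i\theta}(x+z)-g_\sigma(x)\bigr)H(x+z)\,\phi_{i\theta}(z)\rd z .
\]

We first replace $g_{\sigma+i\theta}$ by $g_\sigma$. With $d=\delta(N\theta)^\alpha$, the factor $\chi'$ changes by at most $\min\{2,d/\lambda\}$, and only for $|z|\le2\lambda+2d$. The change has $L^1$ norm at most $Cd$, so the error is at most $CM\delta\tau^\alpha$.

The new factor $\chi'$ does not depend on $i$ and equals $\sgn z$ for $|z|\ge2\lambda$. By \eqref{flat}, replacing it by $\sgn z$ costs at most $CM\lambda\sqrt\Delta\le CM\sqrt{\tau\Delta}$. We are left with $\frac12D_aH(x)$.

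Let $G(t)=P_tf(x)$. By \eqref{ops} and the heat equation,
\[
\tfrac12D_aH(x)=\delta\Delta\sum_{v\in\mathcal V}\iint G'(v+\theta u+\Delta u')\,\mu_a(\mathrm du)\,\mu_b(\mathrm du').
\]
If $G'$ were a polynomial of degree less than $m$, then by \eqref{weights} the double integral would equal $\int_0^1G'(v+2N\theta+\Delta u')\rd u'$. Since $|G^{(m+1)}(t)|\le Ct^{\beta/2-m-1}$ and $v\ge\tau/2$, Taylor's formula yields
\[
\tfrac12D_aH(x)=\delta\bigl(G(2\tau)-G(\tau)\bigr)+\mathcal O\bigl(M^{-m}\delta\tau^{\beta/2}\bigr).
\]
On the other hand, $\E[Y(I)-W(I)|\Sigma_\sigma]=\delta(G(2\tau)-G(\tau))+\mathcal O(\delta\tau^\alpha)$. This proves \eqref{bias}.

For \eqref{var} fix $t=\sigma+i\theta$ and put $Z=\Delta\sum_{v\in\mathcal V}S_{t+v}$. Norms are now conditional on $\Sigma_t$. For $w=\Delta,2\Delta,4\Delta,\dots,\tau/2$ divide $t+\mathcal V$ into $\tau/w$ blocks of $w/\Delta$ consecutive points. Let $Z_w$ arise from $Z$ by conditioning the sum over each block on $\Sigma_{u_0-w}$, where $u_0$ is the first point of the block. By Lemma \ref{lem:block}, each conditioned sum is bounded by $C(\delta w^{\gamma+1/2}+w\sqrt\Delta)$.

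In $Z_w-Z_{2w}$, the part that belongs to the double block starting at $u_0$ is $\Sigma_{u_0}$-measurable and centered given $\Sigma_{u_0-2w}$. These parts are martingale differences, so
\[
\|Z_w-Z_{2w}\|_r\le C\sqrt\tau\bigl(\delta w^\gamma+\sqrt{w\Delta}\bigr).
\]
The same bound with $w=\tau/2$ holds for $Z_{\tau/2}$, which has two terms. Next, $Z-Z_\Delta$ splits into $N+1$ sums of martingale differences, and $\|S_u\|_r\le C$ by \eqref{cond}. Hence $\|Z-Z_\Delta\|_r\le C\sqrt{\tau\Delta}$.

Summing over $w$ we get $\|Z\|_r\le C\sqrt\tau(\delta\tau^\gamma+\sqrt\Delta)$. Now \eqref{var} follows from \eqref{Gamma}, since $|\chi'|\le1$ and $Y(I)-W(I)$ has conditional norm at most $C\delta\tau^\gamma$.
\end{proof}

\subsection{The rank increment}
The correction \eqref{Gamma} needs many grid points in each interval. For $\beta=1$ the remaining levels are handled by the following fact.

\begin{lemma}\label{lem:rank}
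We have $|\psi_K|\le K$ and $\|R_K-\psi_K(\ord(R))\|_2\le C\log^2(K+1)$.
\end{lemma}
\begin{proof}
Let $z_j=R_j-R_{j-1}$. The ordering depends only on the direction of the vector $z$, so it is independent of $|z|$. Thus $|\psi_K|\le\sqrt K\,\E|z|\le K$.

Let $\Xi(x)$ be the sum of $|z_j|$ over the steps whose closed segment, from $R_{j-1}$ to $R_j$, contains $x$. Condition on the ordering, and let $d_1,\dots,d_K$ be the gaps between consecutive order statistics. Each $|z_j|$ is a fixed sum of gaps, and so is $R_K$ up to a fixed sign. The gaps have a density proportional to $e^{-U(d)}$ on $(0,\infty)^K$, where $U=\frac12\sum_jz_j^2$ is convex in $d$. The derivative $\partial_iU>0$ is the value of $\Xi$ inside the $i$th gap.

The Brascamp-Lieb inequality \cite[Theorem 4.1]{BL} says that, for a probability density $e^{-V}$ on $\mathbb R^K$ with $V\in C^2$ and $\nabla^2V>0$, and for $f\in C^1$ of finite variance,
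\[
\operatorname{Var}f\le\E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle .
\]
In the variables $y_i=\log d_i$ we have $V=U(e^y)-\sum_iy_i+\mathrm{const}$, and $\nabla^2V\ge\operatorname{diag}(d_i\partial_iU)$. Taking $f=R_K$ and averaging over orderings, we obtain
\begin{equation}\label{resist}
\begin{aligned}
\|R_K-\psi_K(\ord(R))\|_2^2&\le\E\sum_i\frac{d_i}{\partial_iU}=\E\int_{\min R}^{\max R}\frac{\mathrm dx}{\Xi(x)}\\
&=\sum_{j=1}^K\int_0^1\E\frac{z_j^2}{\Xi(R_{j-1}+uz_j)^2}\rd u .
\end{aligned}
\end{equation}
The last equality comes from writing $1/\Xi=\Xi/\Xi^2$.

For a walk with $k$ steps and a fixed level $x$, let $B_i=\sum_{j\le i}\sgn(R_{j-1}-x)z_j$, with $\sgn0=1$. This is again a standard Gaussian walk. The increments of $|R_i-x|$ and of $B_i$ agree on steps that do not contain $x$, and differ by at most $2|z_i|$ on the others. Therefore
\begin{equation}\label{tanaka}
|x|+2\Xi(x)\ge\max_{0\le i\le k}(-B_i)=:B^*_k .
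\end{equation}
Embed $-B$ in a Wiener process. Outside an event of probability $C/(k+1)$, this process oscillates by at most $\log(k+2)$ on each interval $[i-1,i]$, $i\le k$. Its maximum on $[0,k]$ has the law of $|W(k)|$. Consequently,
\[
\E\frac1{1+B_k^*}\le\frac C{k+1}+\E\frac{1+\log(k+2)}{1+|W(k)|}\le C\frac{\log^2(k+2)}{\sqrt{k+1}} .
\]

In \eqref{resist} write $\Xi(R_{j-1}+uz_j)=|z_j|+\Xi^-+\Xi^+$, where $\Xi^-$ and $\Xi^+$ collect the steps before and after the $j$th. Given $z_j$, they belong to two independent walks: the reversed past with $j-1$ steps and the future with $K-j$ steps. Both are evaluated at levels of modulus at most $|z_j|$. By \eqref{tanaka}, with the corresponding maxima $B^{*\pm}$,
\[
\frac{|z_j|}{|z_j|+\Xi^\pm}\le\frac{3|z_j|}{|z_j|+B^{*\pm}}\le\frac{3(1+|z_j|)}{1+B^{*\pm}} .
\]
Since $\Xi^2\ge(|z_j|+\Xi^-)(|z_j|+\Xi^+)$, the sum in \eqref{resist} is at most
\[
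C\log^4(K+1)\sum_{j=1}^K\bigl(j(K-j+1)\bigr)^{-1/2}\le C\log^4(K+1).\qedhere
\]
\end{proof}

For the rank increment, $\Psi_l(I,W)-W(I)$ is centered and independent of the past before $I$. Its $L^r$ norm is at most $C\sqrt\tau$. Lemma \ref{lem:rank} and \eqref{sum} give
\begin{equation}\label{rank1}
\|\mathcal E_l(W)\|_r\le C\tau^\varrho\bigl(K^{-1/2}\log^2(K+1)+\mathbf 1_{\{r>2\}}\tau^{1/2-1/r}\bigr).
\end{equation}

Now let $\beta=1$ and $\delta\le1/2$. The orderings of $Y$ and $W$ can differ only if two of the $K+1$ values of $W$ lie within $2\delta\tau^\alpha$ of each other. This event has conditional probability at most $CK^2\delta\tau^\alpha\Delta^{-1/2}$. As $|\Psi_l|\le K\sqrt\Delta$, estimate \eqref{sum} yields
\begin{equation}\label{rank2}
\|\mathcal E_l(Y)-\mathcal E_l(W)\|_r\le CK^3\tau^\varrho\bigl(\delta\tau^{\alpha-1}+\Delta^{(\alpha-1/2)/r}\bigr).
\end{equation}

\subsection{Proof of Theorem \ref{thm:up}}
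Write $\delta=\delta_2$ and $\bar\tau=E^{1/\varrho}\ge1/n$. The zero algorithm has bounded error, so we may assume that $E$ is smaller than any fixed constant. From the definition of $\Lambda$ we get
\begin{equation}\label{time}
\delta\sum_{l\le J}\tau_l^{\varrho+\alpha-1}\le C\Lambda(\delta)\qquad\text{whenever }\tau_J\ge\bar\tau .
\end{equation}
Let $\lceil x\rceil_2$ be the smallest dyadic number not less than $x$. In each step below $\tau_J\ge\bar\tau$ and $\Delta\ge3/n$, so \eqref{dec} applies and at most $n$ values are used.

\smallskip\noindent\emph{Step 1: $\alpha\le\beta/2$ or $\varrho\ge1-\beta/2$.} Take $\Delta=\tau_J=\lceil3\bar\tau\rceil_2$ and plain increments. By \eqref{plain} and \eqref{time} the error is at most $CE$ in cases (a) and (b). For $\varrho=1-\beta/2$ it is at most $CE\log(1/E)$.

\smallskip\noindent\emph{Step 2: $\alpha>\beta/2$ and $1/2<\varrho<1-\beta/2$.} Fix $\eta\in(0,\varrho-1/2)$ and $m\ge\max\{1/\eta,1/\beta\}$, and let $\Delta=\lceil\max\{3/n,4\delta^2\}\rceil_2$. Then $2\delta\le\sqrt\Delta\le\lambda^{1-\beta}$. Since \eqref{exc} fails, either $\alpha\ge1/4$ or $\delta\le n^{\alpha-3/4}$. In both cases \eqref{cond} holds. Put
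\[
\tau_*=(\delta^2/\Delta)^{1/(1-\beta)}\le1,\qquad E_*=\tau_*^{\varrho-1/2}\sqrt\Delta=\delta^\vartheta\Delta^{(1-\vartheta)/2}\le CE .
\]
Let $\tau_J=\lceil\max\{\bar\tau,\Delta,E_*^{1/\varrho}\}\rceil_2$, so that $\tau_J^\varrho\le CE$.

We use corrected increments of strength $M_l=\max\{1,(\tau_*/\tau_l)^\eta\}$. This is allowed, because $\tau_l^{2\varrho}\ge E_*^2$ means $\tau_l/\Delta\ge(\tau_*/\tau_l)^{2\varrho-1}$. The last two terms in Lemma \ref{lem:corr} add up to at most
\[
CE_*(\tau_*/\tau_l)^{1-\beta/2-\varrho}\quad\text{if }\tau_l\ge\tau_*,\qquad CE_*(\tau_l/\tau_*)^{\varrho-1/2-\eta}\quad\text{if }\tau_l<\tau_* .
\]
Their sum over $l$ is at most $CE_*$. Since $M_l\le\tau_l^{-\eta}$, the other terms sum to at most $C\delta+C\delta\sum_l\tau_l^{\varrho+\alpha-1-\eta}$. By \eqref{time} this is at most $CE^{1-\eta/\varrho}$, and $\eta$ may be arbitrarily small. In case (c) we take $\eta<\varrho+\alpha-1$, and then it is at most $C\delta$.

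\smallskip\noindent\emph{Step 3: $\varrho\le1/2$.} By \eqref{rate} we have $\delta\le\bar\tau^{\nu}$ for each $\nu\in\{\varrho,1-\alpha,(1-\beta)/2\}$. Hence $\delta\tau^{\varrho-\nu}\le E$ for these $\nu$ and all $\tau\in[\bar\tau,1]$. Fix a small $\eta>0$ and $m\ge1/\eta$, and take
\[
\Delta=\lceil\bar\tau^{1-\eta}\rceil_2,\qquad\tau_J=\lceil\Delta^{1-\eta}\rceil_2,\qquad M_l=\tau_l^{-\eta}\le\tau_l/\Delta .
\]
The first condition in \eqref{cond} follows from $\delta\le\Delta^{1-\alpha}$. The second is trivial for $\beta=1$. For $\beta<1$ and small $E$ it follows from $\lambda^2\ge\bar\tau^{1-\eta/2}$.

By Lemma \ref{lem:corr}, each level contributes at most $C(E\bar\tau^{-\eta}+\Delta^{\varrho-\eta}+\delta)$. The total error is therefore at most $C\bar\tau^{\varrho-2\eta}\log(1/\bar\tau)$, which is $\mathcal O(E^{1-\varepsilon})$ for small $\eta$.

\smallskip\noindent\emph{Step 4: case (d).} Here $\alpha>1/2$ and $E=n^{-\varrho}+\delta_1+\delta$. Take $\Delta=\tau_J=\lceil3\bar\tau\rceil_2$. Condition \eqref{cond} holds, since $\delta\le\Delta^\varrho$ and $\varrho+\alpha>1$. Fix a small $\kappa>0$, then
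\[
0<\eta<\min\{\kappa(1/2-\varrho),\ \varrho+\alpha-1\},\qquad m\ge1/\eta .
\]
We use rank increments on the levels with $\tau_l/\Delta\le\Delta^{-\kappa}$. On the others we use corrected increments with $M_l=\tau_l^{-\eta}\le\tau_l/\Delta$.

As $\varrho<1/2$, the bounds \eqref{rank1} sum to at most $C\Delta^\varrho$ if $\kappa$ is small. Put
\[
\mathcal R(Y)=\sum_{l\le J}\mathcal E_l(Y)-\sum_{\text{rank levels}}\mathcal E_l(W).
\]
Summing \eqref{rank2} and the bounds of Lemma \ref{lem:corr}, we get
\begin{equation}\label{slack}
\|\mathcal R(Y)\|_r\le C\Bigl(\delta+\delta\Delta^{\varrho+\alpha-1-4\kappa}+\Delta^{\varrho+(\alpha-1/2)/r-4\kappa}+\Delta^{\varrho+\kappa(1/2-\varrho)-\eta}\Bigr).
\end{equation}
For small $\kappa$ the first exponent is strictly positive and the other two are strictly larger than $\varrho$. The error is thus at most $CE$, and (i) is proved.

\smallskip\noindent\emph{Step 5: proof of (ii).} The case $\varrho=1/2$ follows from the others, because $F_L^{1/2,r,q}\subset F_L^{1/2-\varepsilon,r,q}$. Let $\varrho\ne1/2$. We use the algorithm built for $\alpha=\beta=1$, in Step 1 if $\varrho>1/2$ and in Step 4 if $\varrho<1/2$. It remains to bound $\mathcal R(\tilde W)$; in the first case there are no rank levels.

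By interpolation in \eqref{coef}, $\|\xi_{l,k}\|_{r'}\le C\tau_l^{\varrho'}$ for $r'\in(r,q)$, where $\varrho'\to\varrho$ as $r'\to r$. The estimates of $\mathcal E_l$ use only this bound and the measurability of the coefficients. Hence they hold with $(\varrho',r')$ in place of $(\varrho,r)$.

Let $Y=W+d\,p(\cdot,W)$ with $p\in\mathcal K^3_{1,1}$ and any $d\ge0$. If $d\le1/2$, then \eqref{cond} holds with $d$ in place of $\delta$. For $r'$ close to $r$, \eqref{plain} or the strict inequalities after \eqref{slack} give
\[
\|\mathcal R(Y)\|_{r'}\le C(d+\Delta^\varrho).
\]
If $d>1/2$, we use $|\Psi_l(I,Y)|\le Cd\Delta^{-1}(1+W^*)$, where $W^*=\sup_{t\le1}|W(t)|$. With the second bound in \eqref{coef} it gives $\|\mathcal R(Y)\|_{r'}\le Cd\Delta^{-2}$.

Now let $p\in\bar{\mathcal K}^2_s$ and $j\in\mathbb N$. Truncate the space argument of $p$ to $[-j,j]$. This gives a process $Y_j$ of the above form with $d=2j^s\delta$, and $Y_j=\tilde W$ on $\{W^*\le j\}$. If $d>1/2$, then $\Delta^\varrho\ge\delta>1/(4j^s)$. In both cases, therefore, $\|\mathcal R(Y_j)\|_{r'}\le Cj^{s+2s/\varrho}E$. By the H\"older inequality,
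\[
\|\mathcal R(\tilde W)\|_r\le\sum_{j\ge1}\|\mathcal R(Y_j)\|_{r'}\,\mathbb P(W^*\ge j-1)^{1/r-1/r'}\le CE .
\]
This proves (ii). \qed

\begin{remark}
Unlike the Riemann-Maruyama quadrature, $\mathcal A^{ML}$ is tuned to the class parameters and the precisions, as the definition of $e_n$ permits. Our bounds concern the number of evaluations. The functions $\psi_K$ do not depend on the input, but we make no claim about the cost of computing them.
\end{remark}

\section{Lower bounds and optimality of the multilevel quadrature}
We use the two-point method in the following form. Let $\mathbb P_0,\mathbb P_1$ be laws of the data, and let $T_0,T_1,\varphi$ be functions of the data. Suppose that
\[
\mathbb P_1(|T_0-T_1|\ge2d)\ge\kappa,\qquad\mathrm{KL}(\mathbb P_1|\mathbb P_0)\le\kappa^2/2 .
\]
By Pinsker's inequality the total variation distance is at most $\kappa/2$. Hence $\sum_i\mathbb P_i(|\varphi-T_i|\ge d)\ge\kappa/2$, and
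\begin{equation}\label{two}
\max_{i=0,1}\|\varphi-T_i\|_{L^2(\mathbb P_i)}\ge d\sqrt\kappa/2 .
\end{equation}

\begin{lemma}\label{lem:low}
In each of the three classes, $e_n(\mathcal W,\delta_1,\delta_2)\ge c(n^{-\varrho}+\delta_1+\delta_2)$. Moreover, $e_n(\mathcal W_{\alpha,\beta},\delta_1,\delta_2)\ge cE$ for all $\varrho,\alpha,\beta\in(0,1]$.
\end{lemma}
The terms $n^{-\varrho}+\delta_1$ are known from \cite{KMP,MP}, and the argument for the term $\delta_2$ is that of \cite{MPW}. We include them for completeness.

\begin{proof}
Fix an algorithm and write $\delta=\delta_2$. It suffices to bound the $L^2$ error from below by each nonzero term separately. The integrands $X=\pm\min\{\delta_1,L\}$ can both be observed as $\tilde X=0$, which gives the term $\delta_1$. From now on $\tilde X=X$, and $\zeta(u)$ denotes the distance from $u$ to $\mathbb Z$.

\smallskip\noindent\emph{The terms $\delta$ and $\Lambda(\delta)$.} Let $X$ and $p=p(t)$ be smooth and deterministic, with $p(0)=0$ and $\delta\|p'\|_{L^2}\le1$. Let $\mathbb P_0,\mathbb P_1$ be the laws of $W$ and $W+\delta p$. By the Cameron-Martin formula, $\mathrm{KL}(\mathbb P_1|\mathbb P_0)\le1/2$. In terms of the observed path $y$, the integral equals $T_0=\int X\rd y$ in the first case and $T_1=T_0-\delta\int Xp'\rd t$ in the second. By \eqref{two} the error is at least $c\delta|\int Xp'\rd t|$.

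The choice $X=L$, $p(t)=t$ gives $c\delta$ in all three classes. If $\varrho+\alpha\le1$, let $J$ be the largest integer with $\delta2^{J(1-\alpha)}\le1$, and take
\[
X(t)=c\sum_{j=0}^J2^{-j\varrho}\cos(2^{j+1}\pi t),\qquad p(t)=c\sum_{j=0}^J2^{-j\alpha}\sin(2^{j+1}\pi t).
\]
Since $\varrho,\alpha<1$, these Weierstrass sums are $\varrho$- and $\alpha$-H\"older uniformly in $J$, so they are admissible for small $c$. Finally, $\delta\int Xp'\rd t=\pi c^2\delta\sum_{j\le J}2^{j(1-\alpha-\varrho)}$, which is of order $\Lambda(\delta)$.

\smallskip\noindent\emph{The terms $\delta^{2\varrho/(1-\beta)}$ and $n^{-\varrho}$.} Let $\beta<1$ and $h=\frac12\delta^{1/(1-\beta)}$. Let $f$ be $4h$-periodic, with $f(x)=-x$ on $[-h,h]$ and $f(x)=x-2h$ on $[h,3h]$. Then $|f(x)-f(y)|\le\min\{|x-y|,2h\}\le\delta|x-y|^\beta$, so $\tilde W=W+f(W)$ is admissible. The map $x+f(x)$ is constant on each interval $4kh+[-h,h]$, $k\in\mathbb Z$. Take $X(t)=ch^{2\varrho}\zeta(t/h^2)$.

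Let $B_i$ be the Brownian bridge of $W$ on $[ih^2,(i+1)h^2]\subset[0,1]$. Let $A_i$ be the event that $W(ih^2)$ is within $h/4$ of $4h\mathbb Z$, the increment of $W$ over this interval has modulus at most $h/4$, and $\sup|B_i|\le h/2$. Replacing $B_i$ by $-B_i$ on $A_i$, for any set of indices $i$, preserves the law of $W$ and leaves $\tilde W$ unchanged. Averaging over all these sets we obtain
\[
\|\mathcal I-\mathcal A\|_2^2\ge\sum_i\E\Bigl[\mathbf 1_{A_i}\Bigl(\int X\rd B_i\Bigr)^2\Bigr]\ge ch^{-2}h^{4\varrho+2}.
\]
The last step uses scaling and the independence of the three conditions in $A_i$. The first two have probabilities bounded below uniformly in $i$, and the integral of $\zeta$ against a standard bridge is almost surely nonzero. The error is thus at least $ch^{2\varrho}$.

Next take $\tilde W=W$ and $h^2=1/(2n)$. At least $n$ of the intervals have no node in their interior. Reflecting their bridges in the same way gives the bound $cn^{-\varrho}$, in every class.

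\smallskip\noindent\emph{The mixed term.} Let $1/2<\varrho<1-\beta/2$ and $h_*=(\delta\sqrt n)^{1/(1-\beta)}$, so that $\Pi_n(\delta)=n^{-1/2}h_*^{2\varrho-1}$. This is at most $n^{-\varrho}$ if $h_*\le n^{-1/2}$, and at most $\delta$ if $h_*\ge1$. In the remaining case let $k=\lceil h_*^{-2}\rceil\in[2,n]$ and $h=k^{-1/2}$. Put $\eta=c_0n^{-1/2}$, with $c_0\le1/2$ to be chosen, and
\[
f(x)=\eta h\sin(x/h),\qquad g(x)=x+f(x).
\]
The map $g$ is increasing. Since $2\eta h^{1-\beta}\le\delta$, the process $g(W)$ is admissible. For a path $y$ define
\[
X_y(t)=ch^{2\varrho}\sin\bigl(y(ih^2)/h\bigr)\,\zeta(t/h^2),\qquad t\in[ih^2,(i+1)h^2].
\]
This function is nonanticipating, bounded by $ch^{2\varrho}$ and $ch^{2\varrho-2}$-Lipschitz. We compare $\tilde W=W$ with $\tilde W=g(W)$, taking $X=X_{\tilde W}\in F_L^{\varrho,r,q}$ in both cases.

Let $0=t_0<\dots<t_\nu=1$ consist of the nodes for $\tilde W$ and the multiples of $h^2$, so that $\nu\le2n$. In both cases the output is the same function $\varphi$ of $y=(\tilde W(t_j))_j$. Let $\mathbb P_0,\mathbb P_1$ be the two laws of $y$, and let $\bar X_j$ be the mean of $X_y$ over $[t_j,t_{j+1}]$. The conditional expectations of $\mathcal I$ given $y$ are
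\[
T_0=\sum_j\bar X_j(y_{j+1}-y_j),\qquad T_1=\sum_j\bar X_j\bigl(g^{-1}(y_{j+1})-g^{-1}(y_j)\bigr).
\]
By Jensen's inequality the error is at least the left side of \eqref{two}.

Under $\mathbb P_1$ we have $T_0-T_1=\sum_j\bar X_j\Delta f_j$, where $\Delta f_j=f(W(t_{j+1}))-f(W(t_j))$. Summation by parts gives $|T_0-T_1|\le C\eta h^{2\varrho-1}$. Further,
\[
\E\bigl[f(W((i+u)h^2))\bigm|\Sigma_{ih^2}\bigr]=e^{-u/2}f(W(ih^2)),\qquad u\in[0,1].
\]
The derivative of $e^{-u/2}$ is at most $-1/4$ on $[0,1]$, and $\sin(x+\eta\sin x)\sin x\ge\frac12\sin^2x$. Therefore
\[
\E_1(T_1-T_0)\ge c\eta h^{2\varrho+1}\sum_{i<k}\E\sin^2W(i)\ge c\eta h^{2\varrho-1}.
\]
The two bounds imply $\mathbb P_1(|T_0-T_1|\ge c\eta h^{2\varrho-1})\ge\kappa$, with $c,\kappa>0$ independent of $c_0$.

Let $\Delta W_j$ and $\Delta t_j$ be the increments of $W$ and $t$ over $[t_j,t_{j+1}]$. A change of variables gives
\[
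\mathrm{KL}(\mathbb P_1|\mathbb P_0)=\sum_j\E\Bigl[\frac{\Delta W_j\Delta f_j}{\Delta t_j}+\frac{(\Delta f_j)^2}{2\Delta t_j}-\log\bigl(1+f'(W(t_{j+1}))\bigr)\Bigr].
\]
By Gaussian integration by parts, the first term has mean $\E f'(W(t_{j+1}))$. Since $|f'|\le\eta$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the sum is at most $\frac32\nu\eta^2\le3c_0^2$. We choose $c_0$ with $3c_0^2\le\kappa^2/2$. Then \eqref{two} gives the bound $cn^{-1/2}h^{2\varrho-1}\ge c\,\Pi_n(\delta)$.
\end{proof}

By \cite[Theorem 1(i)]{KMP}, for $q>r$ the Riemann-Maruyama quadrature with $n$ equal steps has error $\mathcal O(n^{-\varrho}+\delta_1+\delta_2)$ in the class $\mathcal W_s$. This fact, Theorem \ref{thm:up} and Lemma \ref{lem:low} give our two main results.

\begin{theorem}\label{thm:C1}
Let $2\le r<q$, $s\ge0$ and $\varrho\in(0,1]\setminus\{1/2\}$. Uniformly in $n\in\mathbb N$ and $\delta_1,\delta_2\in[0,1/2]$,
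\[
e_n(\bar{\mathcal W}_s,\delta_1,\delta_2)=\Theta(n^{-\varrho}+\delta_1+\delta_2).
\]
For $\varrho=1/2$ the lower bound remains true, and the upper bound holds with $n^{-1/2+\varepsilon}$ in place of $n^{-1/2}$, for each fixed $\varepsilon>0$. In the class $\mathcal W_s$ the displayed order holds for all $\varrho\in(0,1]$.
\end{theorem}

\begin{theorem}\label{thm:H}
Let $2\le r\le q$, $\varrho,\alpha,\beta\in(0,1]$ and $\varepsilon\in(0,1/2)$, and let $E$ be given by \eqref{rate}. For all $n\in\mathbb N$ and $\delta_1,\delta_2\in[0,1/2]$ for which \eqref{exc} fails,
\[
cE\le e_n(\mathcal W_{\alpha,\beta},\delta_1,\delta_2)\le C_\varepsilon E^{1-\varepsilon}.
\]
If, in addition, one of the conditions (a)--(d) of Theorem \ref{thm:up} holds, then the minimal error is $\Theta(E)$. The lower bound also holds under \eqref{exc}.
\end{theorem}

Finally we compare these rates with those of the Riemann-Maruyama quadrature
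\[
\mathcal A_n^{RM}=\sum_{i<n}\tilde X(t_i)\bigl(\tilde W(t_{i+1})-\tilde W(t_i)\bigr),\qquad t_i=i/n .
\]

\begin{proposition}\label{prop:RM}
If $\varrho<1-\beta/2$, then for every $n$ the worst-case error of $\mathcal A^{RM}_n$ in $\mathcal W_{\alpha,\beta}$ is at least $c\delta_2^{2\varrho/(2-\beta)}$. If $\varrho<1/2$, its worst-case error in $\bar{\mathcal W}_s$ is at least $c\delta_2^{2\varrho}$.
\end{proposition}
\begin{proof}
In the second case put $\beta=1$. By Lemma \ref{lem:low} the error is at least $cn^{-\varrho}$, so we may assume that $n\ge\max\{3,\delta_2^{-2/(2-\beta)}\}$. Let $h=n^{-1/2}$ and $p(y)=\frac12h^\beta\sin(y/h)$. Let $\tilde X=X$ be piecewise linear, with $X(0)=0$ and $X(t_i)=ch^{2\varrho}\sin(W(t_{i-1})/h)$ for $i\ge1$. These data are admissible. We have $\E\,\mathcal I=0$, while
\[
\E\mathcal A^{RM}_n=\tfrac c2\,\delta_2h^{2\varrho+\beta}\bigl(e^{-1}-e^{-1/2}\bigr)\sum_{i=1}^{n-1}\E\sin^2W(i-1).
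\]
Hence the error is at least $c\delta_2n^{1-\varrho-\beta/2}\ge c\delta_2^{2\varrho/(2-\beta)}$.
\end{proof}

\begin{remark}
Let $\delta_1=0$, and suppose that the first two conditions in \eqref{exc} do not both hold. By Theorem \ref{thm:H}, the best accuracy over all $n$ is $\delta_2^{\nu+o(1)}$ as $\delta_2\to0$, where
\[
\nu=\min\Bigl\{1,\ \frac{\varrho}{1-\alpha},\ \frac{2\varrho}{1-\beta}\Bigr\}
\]
and a fraction with zero denominator is infinite. By Proposition \ref{prop:RM}, the corresponding exponent for $\mathcal A_n^{RM}$ is at most $2\varrho/(2-\beta)$ when $\varrho<1-\beta/2$.
\end{remark}

\section{Conclusions}
For $q>r$ and $\varrho\ne1/2$, noise of class $C^1$ leads to the same order of the minimal error as noise of class $C^{1,2}$. For $\varrho<1/2$ the equidistant Riemann-Maruyama quadrature does not attain this order. For H\"older noise we found the exponents of the minimal error outside the region \eqref{exc}.

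Two questions remain open. One is the true order under \eqref{exc}, where the first condition in \eqref{cond} prevents us from using all $n$ values. The other is whether the loss $\varepsilon$ can be removed in the cases where it occurs.

\end{document}
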